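# Noisy Matrix Completion with Heavy Tails: Convex Relaxation Succeeds Where Nonconvex Optimization Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under sub-Gaussian noise, nuclear norm regularized least squares nearly coincides with its rank-$r$ Burer–Monteiro counterpart, and it inherits its statistical guarantees from the latter. We ask what happens to this equivalence when the noise has only a few moments. It can break down, and the convex program is the one that remains accurate.

For bounded rank and incoherence, the unmodified convex program attains the optimal Euclidean error under four moments, with $n\log^3 n$ samples and any condition number. The number four is sharp. With $2+\varepsilon$ moments, a larger regularization parameter and the usual debiasing step again give the optimal error, and even reproduce an oracle linear estimator to first order. For three or fewer moments, we prove this when the noise is at least comparable to the entries. In contrast, with any number of moments between two and four, every second-order critical point of the nonconvex problem can be worse by a polynomial factor. The convex estimator uses no robust loss, data truncation or entrywise constraint.

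## 1 Introduction

We wish to estimate a rank-$r$ matrix $M^\star\in\mathbb R^{n\times n}$ from the observations
$$M_{ij}=M^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega, \tag{1}$$
where each entry is revealed with probability $p$. Most theory for this problem assumes light-tailed noise. When that assumption is in doubt, the usual advice is to abandon least squares. This paper examines whether that is necessary.

### 1.1 Convex relaxation: limitations of prior results

The standard convex estimator $Z_{\mathsf{cvx}}$ solves
$$\underset{Z\in\mathbb R^{n\times n}}{\text{minimize}}\quad \frac12\sum_{(i,j)\in\Omega}(Z_{ij}-M_{ij})^2+\lambda\|Z\|_*. \tag{2}$$
Chen, Chi, Fan, Ma and Yan [CCF+20] studied it under sub-Gaussian noise of size $\sigma$. For bounded rank and condition number, they proved that $\lambda\asymp\sigma\sqrt{np}$ yields the optimal error $\|Z_{\mathsf{cvx}}-M^\star\|_{\rm F}\lesssim\sigma\sqrt{n/p}$.

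Their analysis, like those of related programs [NW12, KLT11, Klo14], needs $\lambda$ to dominate the spectral norm of the observed noise. If only $\alpha$ moments are bounded, a single observed noise entry may be as large as $\sigma(n^2p)^{1/\alpha}$. When $np$ is polylogarithmic, this is polynomially larger than $\sigma\sqrt{np}$ for every fixed $\alpha$.

### 1.2 A detour: nonconvex optimization

The proof in [CCF+20] passes through the problem
$$\underset{X,Y\in\mathbb R^{n\times r}}{\text{minimize}}\quad \frac12\sum_{(i,j)\in\Omega}\big[(XY^\top)_{ij}-M_{ij}\big]^2+\frac\lambda2\big(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2\big). \tag{3}$$
It finds an approximate critical point of (3) near the truth and shows that $Z_{\mathsf{cvx}}$ is extremely close to it. From that viewpoint, the freedom of (2) to have rank above $r$ is never used. *Do the two estimators still agree under heavy tails? If they do not, which one is right?*

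### 1.3 A first clue: the convex residuals are bounded

At a solution of (2), the residual matrix has spectral norm at most $\lambda$, so every residual lies in $[-\lambda,\lambda]$. Hence $Z_{\mathsf{cvx}}$ also satisfies the optimality condition for the Huber loss with threshold $\lambda$.

The program achieves this by spending extra rank on large errors, which (3) cannot do. The difficulty is to show that these spiky extra components do not contaminate the estimate of the signal.

### 1.4 Models and main results

#### 1.4.1 Models and assumptions

Let $M^\star=U\Sigma V^\top$ be the compact SVD, with extreme singular values $\sigma_{\max}$ and $\sigma_{\min}$. Let $T=\{UC^\top+C'V^\top\}$ be its tangent space and $\mathcal P_T$ the orthogonal projection onto it. The operator $\mathcal P_\Omega$ sets unobserved entries to zero.

**Assumption 1.**

- **(Sampling)** Each position lies in $\Omega$ independently with probability $p$, where $np\ge 3\log^3 n$.
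- **(Noise)** The $E_{ij}$ are independent of each other and of $\Omega$. They have mean zero, and $\mathbb E|E_{ij}|^\alpha\le\sigma^\alpha$ for some $2<\alpha\le4$.
- **(Incoherence)** Every row of $U$ and $V$ has squared norm at most $\mu r/n$.

The noise need not be symmetric or identically distributed. We fix $r,\mu,\alpha$ and a failure probability $\delta\in(0,1)$. The symbol $\lesssim$ hides constants depending only on these four numbers, and $n$ is sufficiently large in terms of them. The large constant $C_\lambda$ depends only on $r$ and $\mu$. The condition number is unrestricted.

#### 1.4.2 Theoretical guarantees: when the noise has four moments

**Theorem 1.** *Suppose Assumption 1 holds with $\alpha=4$, and take $\lambda=C_\lambda\sigma\sqrt{np}$. With probability at least $1-\delta$, every minimizer of (2) obeys*
$$\|Z_{\mathsf{cvx}}-M^\star\|_{\rm F}\le\|Z_{\mathsf{cvx}}-M^\star\|_*\lesssim\sigma\sqrt{n/p}.$$

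- *Optimal error.* The estimator and the order of $\lambda$ are those of [CCF+20], and the rate matches the oracle bound of [CP10]. No lower bound on the signal strength is needed.
- *No spectral condition on the noise.* The theorem allows $\|\mathcal P_\Omega(E)\|$ to exceed $\lambda$ by a polynomial factor.
- *Four moments are necessary for this statement.* Let $\alpha<4$ and $p=1$, and let $M^\star$ be a very large multiple of $\mathbf 1\mathbf 1^\top$. Let $E_{ij}=\pm L$ with total probability $n^{-2}$ and $0$ otherwise, where $L=\sigma n^{2/\alpha}\gg\sigma\sqrt n$. With constant probability exactly one noise entry is nonzero. If $\lambda\le L/2$, the error at that entry is at least $L/2$. If $\lambda>L/2$, soft thresholding gives $\|Z_{\mathsf{cvx}}\|\le\sigma_{\max}-L/4$.

#### 1.4.3 Theoretical guarantees: extensions to heavier tails

With fewer moments, we raise $\lambda$ and then remove the shrinkage. Write $Z_{\mathsf{cvx}}=\sum_l\hat\sigma_l\hat u_l\hat v_l^\top$ with $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$, and set
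$$M^{\mathsf d}=\sum_{l\le r}(\hat\sigma_l+\lambda/p)\,\hat u_l\hat v_l^\top .$$
This is the debiased estimator of [CFMY19].

**Theorem 2.** *Suppose Assumption 1 holds and*
$$C_\lambda\,\sigma(np)^{2/\alpha}\le\lambda\le\sigma np/\sqrt{\log n}. \tag{4}$$
*Suppose also that either* (a) *$\lambda\ge\sigma(np)^{1/(\alpha-2)}$, or* (b) *$\|M^\star\|_\infty\le\sigma$.*

1. *With probability at least $1-\delta$, every minimizer of (2) can be written as*
$$Z_{\mathsf{cvx}}=U(\Sigma-\lambda/p)_+V^\top+H+Q,\qquad H\in T,\quad Q\in T^\perp,$$
*where $\|H\|_{\rm F}\lesssim\sigma\sqrt{n/p}$ and $\|Q\|_*\lesssim\lambda/p$.*

2. *If $\lambda\le c\,p\sigma_{\min}$ for a small constant $c=c(r,\mu,\alpha,\delta)$, then on the same event*
$$\|M^{\mathsf d}-M^\star\|_{\rm F}\lesssim\sigma\sqrt{n/p}.$$

3. *If $\lambda/(\sigma(np)^{2/\alpha})\to\infty$ and $\lambda/(p\sigma_{\min})\to0$, then*
$$\big\|M^{\mathsf d}-M^\star-p^{-1}\mathcal P_T\mathcal P_\Omega(E)\big\|_{\rm F}=o_{\mathbb P}\big(\sigma\sqrt{n/p}\big).$$
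*If, in addition, the noise entries have a common variance $v^2\asymp\sigma^2$, then $\|M^{\mathsf d}-M^\star\|_{\rm F}^2=(2+o_{\mathbb P}(1))\,v^2nr/p$.*

The lower bound in (4) ensures that $O(1/p)$ observed noise entries exceed $\lambda$. The classical condition allows none to do so.

For $\alpha>3$, alternative (a) is available at every signal-to-noise ratio once $np$ exceeds a suitable power of $\log n$. For $2<\alpha\le3$ we rely on (b), which can be arranged by replacing $\sigma$ with $\max\{\sigma,\|M^\star\|_\infty\}$.

No comparable guarantee holds for the nonconvex problem.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\epsilon_0\in(0,10^{-6}]$. Let $np=n^\gamma$, $r=1$ and $M^\star=\mathbf 1\mathbf 1^\top$. Let $E_{ij}$ take each of the values $\pm200np$ with probability $\epsilon_0/(2(np)^2)$, and be zero otherwise. With probability $1-o(1)$, for every $\lambda>0$ and every second-order critical point $(x,y)$ of (3),*
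$$\min_{t\in\mathbb R}\|t\,xy^\top-M^\star\|_{\rm F}\ge c'\sqrt{\epsilon_0/\log n}\;\|M^\star\|_{\rm F},$$
*where $c'>0$ is an absolute constant.*

For any $\alpha\in(2,4)$, this noise satisfies Assumption 1 with $\sigma=200\epsilon_0^{1/\alpha}(np)^{1-2/\alpha}$. If $\epsilon_0$ is small, Theorem 2 applies under (b) with $\lambda=C_\lambda\sigma(np)^{2/\alpha}$, and
$$\|M^{\mathsf d}-M^\star\|_{\rm F}\lesssim n^{-\gamma(2/\alpha-1/2)}\,\|M^\star\|_{\rm F}.$$
On the same data, the debiased convex estimate is therefore polynomially more accurate than every local minimizer of (3), however the latter is tuned or rescaled.

## 2 Strategy and novelty

Theorem 1 follows from part 1 of Theorem 2 under (a), so we concentrate on Theorem 2. Theorem 3, proved in Appendix E, shows that a solution of (3) cannot serve as a proxy. We instead factorize the convex solution itself, whatever its rank, and cut out the rows that absorb large errors.

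Rescale so that $\sigma=1$, and put $d=np$. Then $\sqrt d\le\lambda\le d/\sqrt{\log n}$. We use the following notation.

- We set $E_{ij}=0$ off $\Omega$, and write $j\sim i$ if $(i,j)\in\Omega$.
- For a set $\mathcal S$ of positions, $\langle\cdot,\cdot\rangle_{\mathcal S}$ and $\|\cdot\|_{\mathcal S}$ are the Euclidean inner product and norm over $\Omega\cap\mathcal S$.
- $P_U=UU^\top$, $P_U^\perp=I-P_U$, and $D_A$ is the diagonal indicator of an index set $A$.
- $\Xi=\mathcal P_\Omega(\mathbf 1\mathbf 1^\top)-p\mathbf 1\mathbf 1^\top$, and $\circ$ is the entrywise product.
- $K_i$ is row $i$ of a matrix $K$. Every statement about rows has a column counterpart, whose quantities carry a prime.

Define
$$Z^\circ=U(\Sigma-\lambda/p)_+V^\top,\qquad \Gamma=\tfrac p\lambda(M^\star-Z^\circ),\qquad G=\mathcal P_\Omega(M^\star-Z^\circ).$$
Then $\|\Gamma\|\le1$, $\Gamma=P_U\Gamma P_V$ and $\langle\Gamma,Z^\circ\rangle=\|Z^\circ\|_*$.

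Fix any minimizer $Z$ of (2), and write $\Delta=Z-Z^\circ=H+Q$ with $H\in T$ and $Q\in T^\perp$. Our goal is to bound
$$\xi=1+\frac{\sqrt d}{n}\|H\|_{\rm F}$$
by a constant.

### 2.1 Exact duality, row by row

From the compact SVD $Z=\hat U\hat\Sigma\hat V^\top$, set $X=\hat U\hat\Sigma^{1/2}$ and $Y=\hat V\hat\Sigma^{1/2}$. The residual $R=\mathcal P_\Omega(M-Z)=E+G-\mathcal P_\Omega(\Delta)$ satisfies the optimality conditions
$$\|R\|\le\lambda,\qquad RY=\lambda X,\qquad R^\top X=\lambda Y. \tag{5}$$
Let $X_\perp=P_U^\perp X$ and $Y_\perp=P_V^\perp Y$, so that $Q=X_\perp Y_\perp^\top$. Put
$$w_i=\|(X_\perp)_i\|^2,\qquad f_i=\langle(P_UX)_i,(X_\perp)_i\rangle,\qquad s=\sum_iw_i+\sum_jw_j'.$$
Note that $\|Q\|_*\le s/2$.

**Lemma 1 (Row identity).** *One has $\lambda w_i=\langle R_i,\Delta_i\rangle+\lambda e_i$ for a vector $e$ with $\|e\|_2+\|f\|_2\lesssim\|H\|_{\rm F}/\sqrt n$. Consequently, with $\ell_i=\|(E+G)_i\|$,*
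$$w_i\le\min\{\ell_i,\ \ell_i^2/\lambda\}+|e_i|. \tag{6}$$

### 2.2 Sorting the noise by size

Let $\theta=c_0\lambda$, where $c_0=c_0(r,\mu)$ is small and $C_\lambda\ge1/c_0$. Then $\varrho:=d^2\theta^{-\alpha}\le1$. For $k\ge0$, let
$$\mathcal O_k=\{(i,j)\in\Omega:|E_{ij}|>2^k\theta\},$$
and let $A_k$ and $B_k$ be the rows and columns that meet $\mathcal O_k$. Let $\bar E$ be $E$ with the entries in $\mathcal O_0$ set to zero. Put
$$\beta=(\alpha+2)/2\in(2,\alpha),\qquad a_k=2^{-k\beta}.$$

For index sets $A$ and $B$, the *core* is $\mathcal K=A\times B$ and the *border* is $\partial=(A\times B^c)\cup(A^c\times B)$. Unless stated otherwise, $(A,B)=(A_0,B_0)$.

**Lemma 2.** *With probability at least $1-\delta/2$, the sampling properties (14) in Appendix A hold, together with the following.*

1. *$\bar E=N+S$, where $N$ and $S$ have disjoint supports. Moreover $\|N\|\le C_0\theta$ for an absolute constant $C_0$, $\|\mathcal P_TN\|_{\rm F}\lesssim\sqrt d$, and $\|S\|_{\rm F}\lesssim\sqrt n/d$.*
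2. *$\|E\|_{\rm F}^2\lesssim nd$, $\ \|E-\bar E\|_{\rm F}^2\lesssim\lambda^2/p$, and $\|\bar E\|^2_{\partial\cup\mathcal K}\lesssim\varrho n$.*
3. *$|\mathcal O_k|\lesssim\varrho a_kn/d$ for all $k$. Every row has $O(\log n)$ observed entries in the columns $B$.*
4. *$\|E_i\|\lesssim\lambda+\lambda\sum_k2^k\mathbb 1\{i\in A_k\}+\zeta_i$ for a vector $\zeta\ge0$ with $\|\zeta\|_2\lesssim\sqrt n/d$.*
5. *$\sum_{j\sim i}\min\{\|E_{\cdot j}\|^2,\lambda^2\}\lesssim d^2$ for every $i$.*

We work on this event from now on.

### 2.3 Excising the outliers

The usual basic inequality charges the estimator for the full size of the outliers, which is too costly. We avoid this charge with the factors
$$X^\flat=X-D_AX_\perp,\qquad Y^\flat=Y-D_BY_\perp,\qquad Z^\flat=X^\flat Y^{\flat\top}.$$
The next lemma compares them with a solution for data modified on the core. The size of the modification does not appear in the bound.

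**Lemma 3 (Excision).** *Let $A,B$ be any index sets, and let $\tilde M$ agree with $M$ on $\Omega\setminus\mathcal K$. For any $\tilde Z$, put $\tilde R=\mathcal P_\Omega(\tilde M-\tilde Z)$, $\tilde\Delta=\tilde Z-Z^\circ$ and*
$$\Psi=\tfrac\lambda2\big(\|X^\flat\|_{\rm F}^2+\|Y^\flat\|_{\rm F}^2\big)-\lambda\|\tilde Z\|_*-\langle\tilde R,Z^\flat-\tilde Z\rangle .$$
*Then*
$$\begin{aligned}\Psi+\tfrac14\|Z-\tilde Z\|^2_{\mathcal K^c}\lesssim{}&\|\tilde R\|_\partial^2+\|\tilde\Delta\|_\partial^2+\big(\|\tilde R\|_{\mathcal K}+\lambda\sqrt{|A|}\big)\|\tilde\Delta\|_{\mathcal K}\\&+\Big(\sqrt p\,\|\tilde R\|_{\partial\cup\mathcal K}+\lambda\sqrt{(|A|+|B|)/n}\Big)\|H\|_{\rm F}.\end{aligned} \tag{7}$$

Its first use is to control the solution away from the outliers. Let $\bar s=\sum_{i\notin A}w_i+\sum_{j\notin B}w_j'$.

**Lemma 4.** *One has*
$$\|\Delta\|_\Omega^2+\lambda s\lesssim\xi n+\lambda^2/p, \tag{8}$$
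$$\|\Delta\|_{\mathcal K^c}^2+\lambda\bar s\lesssim\xi n. \tag{9}$$

### 2.4 From observed to unobserved entries

Lemma 4 does not yet bound $H$, because $H$ and $Q$ might cancel on $\Omega$. To measure this cancellation, define
$$\bar Y=D_{B^c}Y_\perp,\qquad \Phi_i=p^{-1/2}V^\top\mathrm{diag}(\Xi_i),\qquad g_i=\|\Phi_i\bar Y\|_{\rm F}^2 .$$

**Lemma 5.** *One has $\|\sum_i\Phi_i^\top\Phi_i\|\lesssim1$, and hence $\sum_ig_i\lesssim\bar s$. For every $\tilde H\in T$,*
$$p\|H-\tilde H\|_{\rm F}^2\lesssim\|\Delta-\tilde H\|_{\mathcal K^c}^2+\frac{s^2}n+\sum_iw_ig_i+\sum_jw_j'g_j'. \tag{10}$$
*Furthermore,*
$$\sum_iw_ig_i\lesssim\lambda\bar s+\xi\sqrt{n\lambda\bar s}+\frac{\xi^2n}{\sqrt d}+\sum_{k\ge0}2^k\lambda\sum_{i\in A_k}g_i. \tag{11}$$

The remaining danger is that $g$ concentrates on the rows holding the largest outliers. To exclude this, we resample all entries in $\mathcal O_k$ at once. The convex solution need not be stable under this change. However, excision places $\bar Y$ near a subspace of small dimension that is independent of $\mathcal O_k$, and this suffices.

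**Lemma 6 (Leaving the outliers out).** *Outside a further event of probability at most $\delta/2$, every minimizer satisfies, for all $k\ge0$,*
$$\lambda\sum_{i\in A_k}g_i\lesssim\sqrt{a_k}\;\xi^{3/2}n. \tag{12}$$

Lemma 2 is proved in Appendix A, Lemmas 1, 3 and 4 in Appendix B, and Lemmas 5 and 6 in Appendix C.

### 2.5 Proof of Theorem 2

Since $\beta>2$, the series $\sum_k2^k\sqrt{a_k}$ converges. By (8), $s^2/n\lesssim n(\xi^2/\lambda^2+\lambda^2/d^2)$. Insert this, (9), (11) and (12) into (10) with $\tilde H=0$, and divide by $n$. The result is
$$(\xi-1)^2\lesssim\xi^{3/2}+\xi^2/\sqrt d .$$
As $d$ is large, $\xi\lesssim1$. Then (8) and $n\le\lambda^2/p$ give $\|Q\|_*\le s/2\lesssim\lambda/p$. This proves part 1.

For part 2, choose $c$ so that $\lambda/p+\|Q\|+\|H\|\le\sigma_{\min}/4$. Both $Z$ and $Z^\circ+Q$ then have $r$ singular values of at least $3\sigma_{\min}/4$, and their other singular values are at most $\sigma_{\min}/4$.

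Let $\varphi(t)=0$ for $t\le\sigma_{\min}/4$ and $\varphi(t)=t+\lambda/p$ for $t\ge3\sigma_{\min}/4$, with linear interpolation in between. This function is 2-Lipschitz. Applied to singular values, it maps $Z$ to $M^{\mathsf d}$ and $Z^\circ+Q$ to $M^\star$. Fact (F4) in Appendix A gives
$$\|M^{\mathsf d}-M^\star\|_{\rm F}\le2\|H\|_{\rm F}. \tag{13}$$

Part 3 follows by repeating the argument around a better center, as shown in Appendix D. ∎

## 3 Prior art

The closest works are [CCF+20] and its companion [CFMY19]. The latter introduced the debiased estimator and derived its linear expansion under Gaussian noise. Both rely on the agreement between (2) and (3). They also give entrywise guarantees, which we do not.

Candès and Plan [CP10] allow arbitrary noise, with a polynomially larger error bound. Krahmer and Stöger [KS21] showed that dimension factors can be unavoidable for adversarial noise. Recent work has settled the sample complexity of noiseless nuclear norm minimization [Har26, YCT+26].

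The heavy-tailed guarantees known to us all modify the estimator. They truncate the data [Min18, FWZ21] or use a robust loss [EvdG18, WF22]. In particular, Wang and Fan [WF22] obtain sub-Gaussian-type rates under finite variance, using gradient descent on a Huber loss from a robust spectral initialization. Outliers can also be modeled by a separate $\ell_1$-penalized variable [CFMY21], which is equivalent to using the Huber loss [SO11]. In (2), the nuclear norm plays that role by itself.

Benign landscapes for matrix completion have been established with an added incoherence penalty [GLM16, CL19]. Theorem 3 does not concern those objectives. For matrix sensing, McRae and Zhang [MZ26] construct operators for which the convex program succeeds while the factored problem has a spurious local minimum. In Theorem 3 the sampling is uniformly random, and even the global minimizer is suboptimal.

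Our resampling argument is inspired by leave-one-out analysis [MWCC20]. The use of $\|\Xi\|$ to control products of factors follows [CL19]. The selector estimate in Appendix C.2 is a standard device, in the spirit of [RV07].

## 4 Discussion

The extra rank available to convex relaxation is statistically useful: it absorbs large errors that would otherwise distort the leading singular vectors. Our analysis leaves several questions open.

- *The endpoint.* We do not cover $\alpha=2$. For $2<\alpha\le3$, our optimal bound needs $\sigma\gtrsim\|M^\star\|_\infty$.
- *Larger noise.* Part 2 of Theorem 2 requires $\sigma\lesssim(np)^{1-2/\alpha}\sigma_{\min}/n$. For $\alpha<4$, this range is narrower than the one available under light tails.
- *Dependence on parameters.* We have not tracked the dependence on $r$, $\mu$ or $\delta$. In particular, we do not claim sub-Gaussian deviation bounds.

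## A Preliminaries

We use four standard facts. Below, $\|\cdot\|_{2,\infty}$ is the largest row norm.

**(F1)** Let an $n\times n$ matrix have independent centered entries bounded by $b$, with variances summing to at most $v^2$ in every row and column. Then its norm is at most $C(v+b\sqrt{\log n})$ with probability $1-O(n^{-3})$ [BvH16, Corollary 3.12 and Remark 3.13].

**(F2)** With probability $1-O(n^{-3})$, $\|p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T-\mathcal P_T\|\le C\sqrt{\mu r\log n/d}$, provided the right side is below one [CR09, Theorem 4.1].

**(F3)** Schur's bound: $\|K\circ(C_1C_2^\top)\|\le\|K\|\,\|C_1\|_{2,\infty}\|C_2\|_{2,\infty}$.

**(F4)** For symmetric matrices, $\|\varphi(K_1)-\varphi(K_2)\|_{\rm F}\le\mathrm{Lip}(\varphi)\|K_1-K_2\|_{\rm F}$ [Bha97]. By symmetric dilation, the same holds when $\varphi$ acts on singular values and $\varphi(0)=0$. Dilation also shows that $K\mapsto(KK^\top)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm.

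By (F1), (F2) and Chernoff's bound, with probability $1-O(n^{-3})$,
$$\text{all rows and columns have at most }2d\text{ observations},\qquad\|\Xi\|\le C\sqrt d,\qquad\|p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T-\mathcal P_T\|=o(1). \tag{14}$$
We condition on such an $\Omega$. The last property gives
$$\|K\|_\Omega\le\sqrt{2p}\,\|K\|_{\rm F}\ \ (K\in T),\qquad \|\mathcal P_TK\|_{\rm F}\le\sqrt{2p}\,\|K\|_{\rm F}\ \ (K=\mathcal P_\Omega K). \tag{15}$$
For every $K$ we also have $\|KV\|_{\rm F}\le\|\mathcal P_TK\|_{\rm F}\le\|KV\|_{\rm F}+\|K^\top U\|_{\rm F}$.

Since $G-\lambda\Gamma=(\lambda/p)\,\Xi\circ\Gamma$, incoherence and (F3) yield
$$\|G\|_\infty\lesssim\lambda/d\le1,\qquad\|G\|_{\rm F}^2\lesssim\lambda^2/p,\qquad\|G-\lambda\Gamma\|\lesssim\lambda/\sqrt d. \tag{16}$$
Thus, on the event of Lemma 2 and for small $c_0$, the matrix $W=N+G-\lambda\Gamma$ satisfies
$$\|N\|,\ \|W\|\le\lambda/4,\qquad\|\mathcal P_TW\|_{\rm F}\lesssim\sqrt d. \tag{17}$$

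### A.1 Proof of Lemma 2

Bounds on expectations are converted into the stated bounds by Markov's inequality.

**Items 1 and 4.** Let $\tau=\theta/\sqrt{\log n}$. The expected number of entries above $\tau$ in absolute value in a given row is at most
$$\pi:=2d\tau^{-\alpha}\le2\log^2n/d\le d^{-1/3}.$$
Call a row or column *crowded* if it has at least ten such entries. Set $\zeta_i=\|E_i\|\,\mathbb 1\{i\text{ crowded}\}$. For any entry of a crowded row, at least nine other entries exceed $\tau$. By independence,
$$\mathbb E\|\zeta\|_2^2\le2nd\,\pi^9\le2n/d^2.$$

Let $S$ consist of the entries of $\bar E$ that exceed $\tau$ and lie in a crowded row or column. Then $\|S\|_{\rm F}^2\le\|\zeta\|_2^2+\|\zeta'\|_2^2$.

Write $N=\bar E-S=N^{\rm lo}+N^{\rm hi}$, where $N^{\rm lo}$ holds the entries of size at most $\tau$. The matrix $N^{\rm hi}$ has at most nine nonzero entries in each row and column, so $\|N^{\rm hi}\|\le9\theta$. The entries of $\mathbb EN^{\rm lo}$ are at most $\tau^{1-\alpha}$ in size, so $\|\mathbb EN^{\rm lo}\|\le\pi\tau\le\theta$. Since $\sqrt d\le\theta$, (F1) gives $\|N^{\rm lo}\|\le C\theta$ with high probability. Hence $\|N\|\le C_0\theta$.

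A row that is not crowded has $\|E_i\|\le\|N^{\rm lo}\|+3\max_j|E_{ij}|$. Also
$$\max_j|E_{ij}|\le\theta+\theta\sum_k2^k\mathbb 1\{i\in A_k\}.$$
This proves item 4.

Finally, $\|\mathbb E\bar E\|\le2d\theta^{1-\alpha}\le2$, so $\mathbb E\|\bar EV\|_{\rm F}^2\le2dr+4r$. The same holds for $\bar E^\top U$. Applying (15) to $S$ gives $\|\mathcal P_TN\|_{\rm F}\lesssim\sqrt d$.

**Item 2.** We have $\mathbb E\|E\|_{\rm F}^2\le2nd$ and $\mathbb E\|E-\bar E\|_{\rm F}^2\le2nd\,\theta^{2-\alpha}\le2\lambda^2/p$. A nonzero entry of $\bar E$ lies in $\partial\cup\mathcal K$ only if a different entry of its row or column lies in $\mathcal O_0$. That event is independent of the entry and has probability at most $4\varrho/d$.

**Item 3.** Each observed position lies in $\mathcal O_k$ with probability at most $\varrho2^{-k\alpha}d^{-2}$. As $\beta<\alpha$,
$$\mathbb E\sum_k|\mathcal O_k|/a_k\lesssim\varrho n/d.$$
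For fixed $i$, the events $\{j\in B\}$ with $j\sim i$ are independent, and their probabilities sum to at most 4. Chernoff's bound and a union bound give the second claim.

**Item 5.** The summands are independent and lie in $[0,\lambda^2]$, and their means total at most $4d^2$. By Bernstein's inequality, with high probability all the sums are $O(d^2+\lambda^2\log n)=O(d^2)$. ∎

## B Consequences of duality

### B.1 Proof of Lemma 1

By (5), $\lambda XX^\top=RZ^\top$. Since $Z^\top P_U^\perp=\Delta^\top P_U^\perp$ and $\Delta^\top P_U=H^\top P_U$,
$$\lambda XX_\perp^\top=R\Delta^\top-RH^\top P_U.$$
The $i$th diagonal entry on the left is $\lambda(w_i+f_i)$. The identity therefore holds with $e=-f-\mathrm{diag}(RH^\top P_U)/\lambda$.

For any $K$, incoherence gives $\|\mathrm{diag}(KP_U)\|_2\le\sqrt{\mu r/n}\,\|K\|_{\rm F}$. This controls the second term of $e$, because $\|RH^\top\|_{\rm F}\le\lambda\|H\|_{\rm F}$.

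Next, $f=\mathrm{diag}\big(P_U^\perp(ZZ^\top)^{1/2}P_U\big)$. The matrix inside vanishes if $Z$ is replaced by $Z^\circ+Q$. By (F4), its Frobenius norm is thus at most $\sqrt2\|H\|_{\rm F}$, which gives the bound on $f$.

Lastly, $\langle R_i,\Delta_i\rangle=\langle R_i,(E+G)_i-R_i\rangle\le\min\{\lambda\ell_i,\ell_i^2\}$. This is (6). ∎

### B.2 Proof of Lemma 3

Let $\mathcal E$ denote the second line of (7). We combine three relations.

First, (5) gives $\langle R,Z\rangle=\frac\lambda2(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2)$ and $\langle R,\tilde Z\rangle\le\lambda\|\tilde Z\|_*$. Hence
$$\tfrac\lambda2\big(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2\big)-\lambda\|\tilde Z\|_*-\langle\tilde R,Z-\tilde Z\rangle\le\langle R-\tilde R,\Delta-\tilde\Delta\rangle.$$

Second, $\|X\|_{\rm F}^2-\|X^\flat\|_{\rm F}^2=\sum_{i\in A}(w_i+2f_i)$. Lemma 1 and Cauchy–Schwarz give
$$\tfrac\lambda2\big(\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2-\|X^\flat\|_{\rm F}^2-\|Y^\flat\|_{\rm F}^2\big)=\langle R,\Delta\rangle_{\mathcal K}+\tfrac12\langle R,\Delta\rangle_\partial+O(\mathcal E).$$

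Third,
$$Z^\flat-Z^\circ=\begin{cases}\Delta&\text{on }A^c\times B^c,\\ P_UH&\text{on }A\times B^c,\\ HP_V&\text{on }A^c\times B,\\ P_UHP_V&\text{on }A\times B.\end{cases} \tag{18}$$
The last three matrices lie in $T$. By (15), $\langle\tilde R,Z-Z^\flat\rangle=\langle\tilde R,\Delta\rangle_{\partial\cup\mathcal K}+O(\mathcal E)$.

Together these give
$$\Psi\le\langle R-\tilde R,\Delta-\tilde\Delta\rangle-\langle R,\Delta\rangle_{\mathcal K}-\tfrac12\langle R,\Delta\rangle_\partial+\langle\tilde R,\Delta\rangle_{\partial\cup\mathcal K}+O(\mathcal E).$$

On the core, all terms containing $\Delta$ cancel. What remains is $-\langle R-\tilde R,\tilde\Delta\rangle_{\mathcal K}$, which is at most $(\lambda\sqrt{|A|}+\|\tilde R\|_{\mathcal K})\|\tilde\Delta\|_{\mathcal K}$.

At an observed position outside the core, put $t=(\Delta-\tilde\Delta)_{ij}$, so that $R_{ij}=\tilde R_{ij}-t$. Outside the border, the contribution is $-t^2$. On the border it is
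$$-t^2+\tfrac12(\tilde R_{ij}+t)(\tilde\Delta_{ij}+t)\le-\tfrac14t^2+\tilde R_{ij}^2+\tilde\Delta_{ij}^2 .$$
Summing proves (7). ∎

### B.3 Proof of Lemma 4

Since $\langle\Gamma,Z\rangle\le\frac12(\|P_UX\|_{\rm F}^2+\|P_VY\|_{\rm F}^2)$, (5) yields
$$\langle R,\Delta\rangle\ge\lambda\|Z\|_*-\lambda\|Z^\circ\|_*\ge\lambda\langle\Gamma,\Delta\rangle+\lambda s/2.$$
Substitute $R=\lambda\Gamma+W+S+(E-\bar E)-\mathcal P_\Omega(\Delta)$, and use $\langle W,Q\rangle\le\lambda s/8$. This gives
$$\|\Delta\|_\Omega^2+\tfrac38\lambda s\le\|\mathcal P_TW\|_{\rm F}\|H\|_{\rm F}+\big(\|S\|_{\rm F}+\|E-\bar E\|_{\rm F}\big)\|\Delta\|_\Omega.$$
Now (8) follows from (17) and Lemma 2.

For (9), apply Lemma 3 with $\tilde M=M^\star+\bar E$ and $\tilde Z=Z^\circ+\tilde H$. We keep $\tilde H\in T$ general for later use. Then
$$\tilde R=\lambda\Gamma+\tilde W+S,\qquad\tilde W=W-\mathcal P_\Omega(\tilde H).$$
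Assume that $\|\tilde W\|\le\lambda/4$. We bound the three corresponding terms of $\Psi$.

- For $\Gamma$, we have $\frac12(\|X^\flat\|_{\rm F}^2+\|Y^\flat\|_{\rm F}^2)-\langle\Gamma,Z^\flat\rangle\ge\frac12(\|P_U^\perp X^\flat\|_{\rm F}^2+\|P_V^\perp Y^\flat\|_{\rm F}^2)$. Moreover,
$$\|P_U^\perp X^\flat\|_{\rm F}^2=\sum_{i\notin A}w_i-\|U^\top D_AX_\perp\|_{\rm F}^2,$$
and the subtracted term is at most $\mu r|A|s/n\lesssim s/d$.
- For $\tilde W$, write $Z^\flat-Z^\circ=H^\flat+D_{A^c}QD_{B^c}$, where
$$H^\flat=P_UHP_V+D_{A^c}P_U^\perp HP_V+P_UHP_V^\perp D_{B^c}\in T.$$
Here $\|H^\flat\|_{\rm F}\le3\|H\|_{\rm F}$ and $\|D_{A^c}QD_{B^c}\|_*\le\bar s/2$.
- For $S$, we use Cauchy–Schwarz over $\Omega$, together with (18) and (15).

With $\eta=\|H\|_{\rm F}+\|\tilde H\|_{\rm F}$, we obtain
$$\Psi\ge\tfrac38\lambda\bar s-\lambda\big(\|\tilde Z\|_*-\langle\Gamma,\tilde Z\rangle\big)-C\Big[\frac{\lambda s}d+\|\mathcal P_T\tilde W\|_{\rm F}\,\eta+\|S\|_{\rm F}\big(\|\Delta\|_{\mathcal K^c}+\sqrt p\,\eta\big)\Big]. \tag{19}$$

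Now take $\tilde H=0$. The second term of (19) vanishes. By (8) and (17), the bracket is $O(\xi n+\sqrt n\,\|\Delta\|_{\mathcal K^c})$.

Also $\tilde\Delta=0$, and Lemma 2 with (16) gives $\|\tilde R\|^2_{\partial\cup\mathcal K}=\|\bar E+G\|^2_{\partial\cup\mathcal K}\lesssim\varrho n$. The right side of (7) is therefore $O(\xi n)$. Combining (7) and (19) proves (9). ∎

## C Analysis of the tangent component

Put $z=\zeta+|e|$, so that $\|z\|_2\lesssim\xi\sqrt{n/d}$. By (6), (16) and item 4 of Lemma 2,
$$w_i\lesssim\lambda+\lambda\sum_k2^k\mathbb 1\{i\in A_k\}+z_i. \tag{20}$$
For $j\notin B$, separate the cases $\|E_{\cdot j}\|\le\lambda$ and $\|E_{\cdot j}\|>\lambda$ in (6). This gives
$$w_j'\lesssim t_j+z_j',\qquad t_j:=\frac{\min\{\|E_{\cdot j}\|^2,\lambda^2\}+d}\lambda\le2\lambda. \tag{21}$$

### C.1 Proof of Lemma 5

We have $\sum_i\Phi_i^\top\Phi_i=p^{-1}(\Xi^\top\Xi)\circ(VV^\top)$. Its norm is bounded by (F3) and (14).

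To prove (10), let $K=H-\tilde H$. Since $QV=0$,
$$\mathcal P_\Omega(K)V=\mathcal P_\Omega(\Delta-\tilde H)D_{B^c}V+\mathcal P_\Omega(K)D_BV+p\,QD_BV-\big[\Xi\circ(X_\perp\bar Y^\top)\big]V .$$
We bound the Frobenius norms of the four terms.

1. The first is at most $\sqrt{2p}\,\|\Delta-\tilde H\|_{\mathcal K^c}$, by (15).
2. Each row has $O(\log n)$ observations in $B$. By Cauchy–Schwarz and (15), the second is $O(\sqrt{\log n/n}\,\|K\|_\Omega)=o(p\|K\|_{\rm F})$.
3. The third is at most $ps\sqrt{\mu r|B|/n}\lesssim ps/\sqrt d$.
4. Row $i$ of the fourth is the transpose of $\sqrt p\,\Phi_i\bar Y(X_\perp)_i^\top$. Its squared Frobenius norm is thus at most $p\sum_iw_ig_i$.

By (14), $\frac p2\|K\|_{\rm F}\le\|\mathcal P_\Omega(K)V\|_{\rm F}+\|\mathcal P_\Omega(K)^\top U\|_{\rm F}$. This proves (10).

For (11), let $\bar w_j=w_j'\mathbb 1\{j\notin B\}$. Since $\sum_{j\sim i}\|V_j\|^2\lesssim p$, Cauchy–Schwarz gives
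$$g_i\lesssim\sum_{j\sim i}\bar w_j+p\bar s\le|(\Xi\bar w)_i|+2p\bar s. \tag{22}$$
Hence $g_i^2\lesssim(\Xi\bar w)_i^2+p\bar s\,g_i$. By (21), $\|\bar w\|_2^2\lesssim\lambda\bar s+\|z'\|_2^2$. Using (9) and $\lambda^2\ge d$, we get
$$\|g\|_2^2\lesssim d\|\bar w\|_2^2+p\bar s^2\lesssim d\lambda\bar s+\xi^2n.$$
Multiply (20) by $g_i$, sum over $i$, and bound the last sum by $\|z\|_2\|g\|_2$. This gives (11). ∎

### C.2 Proof of Lemma 6

**Step 1: an independent reference problem.** For each $(i,j)\in\mathcal O_k$, replace $E_{ij}$ by an independent draw from its law conditioned on $|E_{ij}|\le2^k\theta$. Call the result $\tilde E$.

Each entry of $\tilde E$ has this conditional law whether or not it was replaced. Thus *$\tilde E$ is independent of $\mathcal O_k$*. Also $|\tilde E_{ij}|\le|E_{ij}|$.

Let $\tilde Z$ solve (2) for the data $M^\star+\tilde E$, and define $\tilde R$ and $\tilde\Delta$ as in Lemma 3. The matrices $\tilde R$ and $\mathcal P_\Omega(\tilde\Delta)$ are uniquely determined by $\tilde E$.

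Monotonicity of the subdifferential gives $\langle R-\tilde R,Z-\tilde Z\rangle\ge0$. Therefore
$$\|R-\tilde R\|_{\rm F}^2+\|Z-\tilde Z\|_\Omega^2\le\|E-\tilde E\|_{\rm F}^2\le4\|E-\bar E\|_{\rm F}^2\lesssim\lambda^2/p.$$
With (8), (16) and Lemma 2, this implies
$$\|\tilde R\|_{\rm F}^2+\|\tilde\Delta\|_\Omega^2\lesssim\xi nd,\qquad\|\tilde R-N\|_{\rm F}^2\lesssim\xi\lambda^2/p. \tag{23}$$

Let $\tilde B$ be the set of columns in which $\tilde E$ has an entry of size above $\theta$. Then $B\setminus B_k\subseteq\tilde B\subseteq B$. Let $\Pi$ be the orthogonal projector onto the span of

- the right singular vectors of $\tilde R$ with singular value above $\lambda/2$,
- the columns of $V$, and
- the coordinate vectors indexed by $\tilde B$.

This projector is a function of $\tilde E$. Since $\|N\|\le\lambda/4$, Weyl's inequality and (23) give
$$\mathrm{rank}(\Pi)\lesssim\xi n/d. \tag{24}$$

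**Step 2: averaging over the outlier positions.** Condition on $\tilde E$. Let $\mathcal K_k$ and $\partial_k$ be the core and border of $(A_k,B_k)$, and put $\pi_k=2^{1-k\alpha}/d$.

An observed position lies in $\partial_k\cup\mathcal K_k$ with probability at most $2\pi_k$. It lies in $\mathcal K_k$ with probability at most $2^{-k\alpha}d^{-2}+\pi_k^2\lesssim\pi_k/d$.

Fix $l\le r$, and let $\phi_i$ be the $l$th row of $\Phi_i$. The indicators $\chi_i=\mathbb 1\{i\in A_k\}$ are independent, with means at most $\pi_k$. Let $\varepsilon_i$ be independent random signs. Symmetrization, contraction and the bound $\|\sum_i\phi_i\phi_i^\top\|\lesssim1$ give
$$\mathbb E\sup_{\|y\|\le1}\sum_i\chi_i|\langle\phi_i,\Pi y\rangle|\lesssim\pi_k\sqrt n+\mathbb E\Big\|\sum_i\varepsilon_i\chi_i\Pi\phi_i\Big\|\lesssim\sqrt{\pi_k\big(n/d+\mathrm{rank}\,\Pi\big)}.$$

The ratios $2^{-k\alpha}/a_k$ decrease geometrically. We may therefore apply Markov's inequality at every level and take a union bound. Outside an event of probability $\delta/2$, we obtain the following for all $k$ and $l$, along with the column versions. The second inequality in each line uses (23) or (24).
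$$\|\tilde R\|^2_{\partial_k\cup\mathcal K_k}+\|\tilde\Delta\|^2_{\partial_k}+d\|\tilde\Delta\|^2_{\mathcal K_k}\lesssim\frac{a_k}d\big(\|\tilde R\|_{\rm F}^2+\|\tilde\Delta\|_\Omega^2\big)\lesssim a_k\xi n, \tag{25}$$
$$\sup_{\|y\|\le1}\sum_{i\in A_k}|\langle\phi_i,\Pi y\rangle|\lesssim\sqrt{\frac{a_k}d\Big(\frac nd+\mathrm{rank}\,\Pi\Big)}\lesssim\frac{\sqrt{a_k\xi n}}d. \tag{26}$$
This event does not depend on the choice of the minimizer $Z$.

Apply (26) to $y=\bar Y\omega$, where $\omega$ is a standard Gaussian vector, and average over $\omega$. Then sum over $l$. With $u_i=\|\Phi_i\Pi\bar Y\|_{\rm F}$, we get
$$\sum_{i\in A_k}u_i\lesssim\sqrt{a_k\xi n\bar s}\,/d. \tag{27}$$

**Step 3: excision at level $k$.** Apply Lemma 3 with the sets $(A_k,B_k)$ and the solution $\tilde Z$. By (25), the bound $|\mathcal O_k|\lesssim a_kn/d$ and $\lambda\le d$,
$$\Psi\lesssim\sqrt{a_k}\,\xi^{3/2}n.$$
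Optimality of $\tilde Z$ gives $\|\tilde R\|\le\lambda$ and $\lambda\|\tilde Z\|_*=\langle\tilde R,\tilde Z\rangle$. Also $\langle\tilde R,Z^\flat\rangle\le\frac\lambda2\|X^\flat\|_{\rm F}^2+\frac1{2\lambda}\|\tilde RY^\flat\|_{\rm F}^2$. Hence
$$\Psi\ge\tfrac\lambda2\|Y^\flat\|_{\rm F}^2-\tfrac1{2\lambda}\|\tilde RY^\flat\|_{\rm F}^2\ge\tfrac38\lambda\|(I-\Pi)Y^\flat\|_{\rm F}^2 .$$
The columns of $Y^\flat-\bar Y=P_VY+D_{B\setminus B_k}Y_\perp$ lie in the range of $\Pi$. With $v_i=\|\Phi_i(I-\Pi)\bar Y\|_{\rm F}$, it follows that
$$\lambda\sum_iv_i^2\lesssim\sqrt{a_k}\,\xi^{3/2}n. \tag{28}$$

**Step 4: a pointwise bound.** We claim that there is a vector $h\ge0$ with
$$g_i\lesssim\xi d^2/\lambda+h_i,\qquad\lambda\sqrt{\varrho/d}\,\|h\|_2\lesssim\xi\sqrt n. \tag{29}$$
We start from (22). By (9), $p\bar s\lesssim\xi d/\lambda$. By item 5 of Lemma 2, $\sum_{j\sim i}t_j\lesssim d^2/\lambda$. For any vector $q$,
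$$\sum_{j\sim i}q_j\le|(\Xi q)_i|+p\sqrt n\,\|q\|_2.$$

*Under (a),* use (21) and take $h=|\Xi z'|$. Here $p\sqrt n\|z'\|_2\lesssim\xi\sqrt d\le\xi d^2/\lambda$ and $\|h\|_2\lesssim\xi\sqrt n$. Also $\varrho\lambda^2/d\lesssim d\lambda^{2-\alpha}\le1$. This proves (29).

*Under (b),* (5) gives $\lambda\|Y_j\|^2=\langle R_{\cdot j},Z_{\cdot j}\rangle\le\min\{\lambda m_j,m_j^2\}$, where $m_j=\|\mathcal P_\Omega(M)_{\cdot j}\|\le\|E_{\cdot j}\|+\sqrt{2d}$. As in (21), $\|Y_j\|^2\lesssim t_j+\zeta_j'$ for $j\notin B$. Furthermore, since $\sigma_{\max}\le n$,
$$\|(P_VY)_j\|^2\le\frac{\mu r}n\big\|V^\top(Z^\top Z)^{1/2}V\big\|\le\frac{\mu r}n\|ZV\|\le\frac{\mu r}n(\sigma_{\max}+\|H\|)\lesssim\xi .$$
Thus $\bar w_j\lesssim t_j+\xi+\zeta_j'$. Take $h=|\Xi\zeta'|$, which has $\|h\|_2\lesssim\sqrt{n/d}$. This proves (29) in this case too.

**Step 5: conclusion.** We have $\sqrt{g_i}\le u_i+v_i$, so either $g_i\le4v_i^2$ or $g_i\le2u_i\sqrt{g_i}$. By (29), either $g_i\lesssim h_i$ or $\sqrt{g_i}\lesssim d\sqrt{\xi/\lambda}$. In all cases,
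$$g_i\lesssim h_i+v_i^2+u_i\,d\sqrt{\xi/\lambda}.$$
Sum over $A_k$, and use (27)–(29) with $|A_k|\lesssim\varrho a_kn/d$:
$$\lambda\sum_{i\in A_k}g_i\lesssim\sqrt{a_k}\,\big(\xi n+\xi^{3/2}n+\xi\sqrt{n\lambda\bar s}\big).$$
Now (12) follows from (9). ∎

## D Proof of part 3 of Theorem 2

Here $\varrho\to0$, $\lambda/d\to0$, and $\Gamma=UV^\top$ for large $n$. Fix $\delta$ and work on the event of part 1, where $\xi\lesssim1$. Set $\tilde H=p^{-1}\mathcal P_TN$, so that $\|\tilde H\|_{\rm F}\lesssim n/\sqrt d$. We repeat the proof of (9) with this center.

**The lower bound (19).** We have
$$\tilde W=(N-\mathcal P_TN)+(G-\lambda\Gamma)-\Xi\circ\tilde H.$$
By (14) and (16), $\|\mathcal P_T\tilde W\|_{\rm F}=o(\sqrt d)$.

Since $N$ is supported on $\Omega$, we have $\|(NV)_i\|\le\sqrt{2\mu rp}\,\|N_i\|$, and likewise for $N^\top U$. Then (F3) gives $\|\Xi\circ\tilde H\|\le C\mu r\|N\|$ with $C$ absolute. Hence $\|\tilde W\|\le\lambda/4$ for small $c_0$.

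Let $X^\circ$ and $Y^\circ$ be the balanced factors of $Z^\circ$. Write $\tilde H=C_1Y^{\circ\top}+X^\circ C_2^\top$, where $\|C_1\|_{\rm F}^2+\|C_2\|_{\rm F}^2\lesssim\|\tilde H\|_{\rm F}^2/\sigma_{\min}$. From $\tilde Z=(X^\circ+C_1)(Y^\circ+C_2)^\top-C_1C_2^\top$ we get
$$\lambda\big(\|\tilde Z\|_*-\langle\Gamma,\tilde Z\rangle\big)\le\lambda\big(\|C_1\|_{\rm F}^2+\|C_2\|_{\rm F}^2\big)\lesssim\frac{\lambda n}{p\sigma_{\min}}=o(n).$$
By (8) and (9), the bracket in (19) is also $o(n)$. Thus $\Psi\ge\frac38\lambda\bar s-o(n)$.

**The upper bound (7).** We have $|\tilde H_{ij}|\lesssim b_i+b_j'$, where $b_i=\frac{\sqrt n}d\|(NV)_i\|+d^{-1/2}$. Since $b_i^2\lesssim(\|N_i\|^2+1)/d$, Lemma 2 gives
$$\|b\|_2^2\lesssim n/d,\qquad\sum_{i\in A}b_i^2\lesssim\varrho n/d.$$
By item 3 of that lemma,
$$\|\tilde H\|^2_{\partial\cup\mathcal K}\lesssim\varrho n+\frac{n\log n}d=o(n),\qquad\|\tilde H\|_{\mathcal K}^2\lesssim\frac{\varrho n\log n}d.$$
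Hence $\|\tilde R\|^2_{\partial\cup\mathcal K}=o(n)$, and (4) gives $\lambda\sqrt{|A|}\,\|\tilde H\|_{\mathcal K}\lesssim\varrho n$. The right side of (7) is therefore $o(n)$, and
$$\|\Delta-\tilde H\|^2_{\mathcal K^c}+\lambda\bar s=o(n).$$

**The tangent component.** The last sum in (11) is at most a constant times $\sum_k2^k\min\{\lambda\bar s,\sqrt{a_k}\,n\}$. This is $o(n)$ by dominated convergence. Also $s^2/n\lesssim n\lambda^2/d^2=o(n)$. So (10) gives $\|H-\tilde H\|_{\rm F}=o(n/\sqrt d)$.

The computation in Appendix A.1 shows that $\mathbb E\|\mathcal P_T(E-\bar E)\|_{\rm F}^2\lesssim d\theta^{2-\alpha}+1=o(d)$. Moreover, $\|\mathcal P_TS\|_{\rm F}=o(1)$ by (15). As $\delta$ was arbitrary,
$$\|H-p^{-1}\mathcal P_TE\|_{\rm F}=o_{\mathbb P}(n/\sqrt d). \tag{30}$$

**Debiasing.** Let $Z_r=\hat U_r\hat\Sigma_r\hat V_r^\top$ be the leading rank-$r$ part of $Z$. Apply (F4) as in (13), with $\varphi(t)=t$ or $\varphi(t)=1$ on the upper interval. This gives
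$$\|Z_r-Z^\circ\|_{\rm F}\le2\|H\|_{\rm F},\qquad\|\hat U_r\hat V_r^\top-UV^\top\|_{\rm F}\le\vartheta:=2\|H\|_{\rm F}/\sigma_{\min}=o(1).$$
The corresponding left and right projectors differ by at most $2\vartheta$ in Frobenius norm.

Now expand $Z-Z_r=P_{\hat U_r}^\perp(Z^\circ+H+Q)P_{\hat V_r}^\perp$. The first term equals $P_{\hat U_r}^\perp(Z^\circ-Z_r)P_VP_{\hat V_r}^\perp$. The first two terms are therefore $O(\vartheta\|H\|_{\rm F})$, and the third is $Q+O(\vartheta\|Q\|)$.

Since $\vartheta\lambda/p=o(\|H\|_{\rm F})$, we conclude that
$$M^{\mathsf d}=Z_r+\tfrac\lambda p\hat U_r\hat V_r^\top=M^\star+H+o(\|H\|_{\rm F}).$$
With (30), this proves the expansion.

**The constant.** We no longer condition on $\Omega$. One has
$$\|\mathcal P_TE\|_{\rm F}^2=\|EV\|_{\rm F}^2+\|E^\top U\|_{\rm F}^2-\|U^\top EV\|_{\rm F}^2,$$
and the last term has mean $O(p)$. The variables $\|(EV)_i\|^2/p$ are independent with mean $rv^2$. By Rosenthal's inequality, their moments of order $\alpha/2>1$ are bounded. The weak law of large numbers gives $\|\mathcal P_TE\|_{\rm F}^2=(2+o_{\mathbb P}(1))\,v^2npr$. ∎

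## E Proof of Theorem 3

Let $k$ be the number of observed nonzero noise entries, which we call outliers. Let $m$ be the largest number of outliers lying in the rows adjacent to a single column, or in the columns adjacent to a single row.

If all degrees are at most $2d$, each such count is binomial with at most $4d^2$ trials and success probability $\epsilon_0/d^2$. By Chernoff's bound, with probability $1-o(1)$ all degrees are at most $2d$, and
$$|\Omega|\ge\frac{nd}2,\qquad\frac{\epsilon_0n}{2d}\le k\le\frac{2\epsilon_0n}d,\qquad m\le C\log n.$$
On this event, $\|M\|_\Omega\le\sqrt{2nd}+200d\sqrt k\le2\sqrt{nd}$.

Let $(x,y)$ be a second-order critical point, and suppose that $\|t\,xy^\top-M^\star\|_{\rm F}=\epsilon n$. We may assume $\epsilon\le1/20$.

**First-order conditions.** Let $R=\mathcal P_\Omega(M-xy^\top)$. Stationarity reads $Ry=\lambda x$ and $R^\top x=\lambda y$. Hence $\|x\|=\|y\|=b\sqrt n$ for some $b>0$. Also $\langle R,xy^\top\rangle\ge0$, so
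$$\|R\|_{\rm F}^2+\|xy^\top\|_\Omega^2\le4nd.$$

The lines spanned by $x$ and $y$ each make an angle with $\mathbf 1$ whose sine is at most $\epsilon$. We can thus write
$$x=\pm b\mathbf 1+x^\circ,\qquad y=\pm b\mathbf 1+y^\circ,\qquad\|x^\circ\|^2,\ \|y^\circ\|^2\le2\epsilon^2b^2n.$$
Each of $x$ and $y$ has at most $8\epsilon^2n$ coordinates of size below $b/2$. At least $nd/4$ observed positions therefore have $|x_iy_j|\ge b^2/4$. This forces $b^2\le16$.

Moreover,
$$0.99\,\lambda bn\le\lambda|\mathbf 1^\top x|=|\mathbf 1^\top Ry|\le\|R\|_{\rm F}\sqrt{2d}\,\|y\|\le2\sqrt2\,dbn,$$
so $\lambda\le3d$.

**Second-order conditions.** For an outlier $(i,j)$, put $q_i=\sum_{j'\sim i}y_{j'}^2$ and $q_j'=\sum_{i':(i',j)\in\Omega}x_{i'}^2$. The Hessian in the coordinates $(x_i,y_j)$ is
$$\begin{pmatrix}q_i+\lambda&2x_iy_j-M_{ij}\\2x_iy_j-M_{ij}&q_j'+\lambda\end{pmatrix}\succeq0 .$$
Since $2|x_iy_j|\le q_i+q_j'$, it follows that
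$$200d-1\le|M_{ij}|\le\tfrac32(q_i+q_j')+3d.$$
We also have $q_i\le64d+2\sum_{j'\sim i}(y^\circ_{j'})^2$, and the same bound for $q_j'$. Summing over all outliers gives
$$4dk\le3m\big(\|x^\circ\|^2+\|y^\circ\|^2\big)\le192\,m\epsilon^2n .$$
Therefore $\epsilon^2\ge\epsilon_0/(96m)\ge\epsilon_0/(96C\log n)$, as claimed. ∎
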